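# THE COST OF TESTING SPARSE INTEGER POLYNOMIALS WITH FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many approximate evaluations at roots of unity a randomized algorithm needs to decide whether a $t$-sparse integer polynomial is zero. If the coefficients are bounded by $L$, the degree bound is at least $t$, and the absolute error is $e^{-b}\le\min\{1/4,1/t\}$, the answer is $\Theta(1+\min\{\sqrt{t/b},(\ln L)/b\})$. In the same range, the reciprocal of this quantity is, up to a constant factor, the largest fraction of faulty values under which interpolation from a fine grid of roots of unity remains possible. For a fixed number of variables and an arbitrary degree bound, we determine the cost of the test up to a power of $\log t$.

## 1. Introduction.

Mansour [Man95] showed that a sparse integer polynomial can be interpolated in polynomial time from low-precision values at roots of unity. His algorithm is built on a test of whether a polynomial is identically zero. With exact values, one random evaluation decides this question [Zip79]. We study what it costs when the values are approximate.

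The polynomial has $n$ variables, degree less than $d$ in each, and at most $t$ non-zero coefficients, which are integers of absolute value at most $L$. Every evaluation has absolute error at most $\epsilon=e^{-b}$. Unless stated otherwise, this section assumes $\epsilon\le\min\{1/4,1/t\}$. (The accuracy used in Section 5 of [Man95] is also inverse polynomial in $t$.)

We show that for $d\ge t$, and for every $n$, the optimal number of queries is within a constant factor of

$$\Phi=1+\min\left\{\sqrt{\frac tb},\ \frac{\ln L}{b}\right\}. \tag{1}$$

The lower bound holds for adaptive randomized algorithms with unlimited running time. For $\epsilon=1/4$, $d\ge t$ and $L\ge 2^t$, the number of queries is $\Omega(\sqrt{t/\log t})$ and $O(\sqrt t)$.

The square root comes from integrality. The test analyzed in [Man95] uses only the fact that a non-zero integer polynomial has *power* (sum of squared coefficients) at least one. Under that promise alone, $\Omega(t/b)$ queries are necessary. Section 3 of [Man95] also mentions, and sets aside, the test that looks for one large value among a few random points. That test turns out to be optimal, provided the points come from a sufficiently fine grid.

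For $d\ge t$ the bound has two consequences for interpolation. First, every interpolation algorithm makes $\Omega(\Phi)$ expected queries on *each* input with at most $t/2$ terms and coefficients at most $L/2$. Thus early termination, which with exact values makes the number of queries depend only on the actual number of terms [KL03], is impossible in general. Second, suppose that an adversary may corrupt a fraction of the values on a fine grid. Below a fraction $c/\Phi$ the polynomial is determined. Above a fraction $C/\Phi$, as many as $2^{\Omega(\Phi^2b)}$ polynomials can fit the same values.

When $d<t$, other exponents appear. For fixed $n$ we show that the number of queries is, up to a factor $O_n(\log^{n-1}t)$,

$$\Phi_n=1+\min\left\{\max_{1\le k\le n}\left(\frac{\min\{t,d^k\}}{b^k}\right)^{1/(k+1)},\ \frac{\ln L}{b}\right\}. \tag{2}$$

For example, take two variables, large $L$ and $b=\Theta(\log t)$. Apart from logarithms, the cost is $\sqrt t$ up to $t=d$, stays at $\sqrt d$ until $t=d^{3/2}$, and then grows as $t^{1/3}$ until $t=d^2$.

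Much of the work following [Man95] concerns the worst-case cost of recovering all the terms [HIKP12, IK14]. For testing, the best upper bound we know from earlier results is $O(1+\min\{t,\ln L\}/b)$. The first term follows from an inequality of Nazarov [Naz00]. The second follows from the subharmonicity of $\ln|P|$, which was used for anti-concentration by Borwein and Erdélyi [BE97] and by Chen and De [CD20]. Chen and Kao [CK00] used a related arithmetic argument in identity testing. We know of no earlier super-constant lower bound for randomized zero testing of integer polynomials in this model.

The closest work on faults is [CD20]. It observes that a fraction $1/t$ of faults is fatal for arbitrary coefficients, and shows that granular coefficients tolerate any fraction below $1/2$ if the other values are accurate enough. We determine the order of the tolerable fraction as a function of the accuracy. Holland and Xue [HX26] prove tight tradeoffs between precision and queries for a different problem, the verification of Boolean sums of real polynomials.

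Our construction follows Hilbert [Hil94] and Fekete [Fek23] in obtaining small integer polynomials from the geometry of numbers. Fekete's theorem already gives integer polynomials that are arbitrarily small outside a given symmetric arc; see [BK18, UV26] for versions with positive coefficients. We need to control the number of terms and the size of the coefficients simultaneously, in one and in several variables. Our upper bounds show that using widely spread exponents cannot substantially improve the construction.

**Remark:** The lower bounds use only a classical lattice point theorem. The upper bounds that are independent of $L$ use Nazarov's inequality.

Section 2 gives the model and the quoted results. Section 3 proves the lower bound, and Section 4 the matching upper bound for $d\ge t$. Section 5 contains the consequences for interpolation. Section 6 treats multi-variate polynomials of arbitrary degree.

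## 2. Preliminaries.

**Notation:** Let $\mathbb T$ be the unit circle and $\mu$ the uniform probability measure on $\mathbb T^n$. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficient vector and $\mathrm{ht}(P)$ the largest modulus of a coefficient. The *$q$-grid* is the set of points all of whose coordinates are $q$-th roots of unity.

The class $\mathcal P(n,t,d,L)$ consists of the integer polynomials in $n$ variables with at most $t$ terms, degree less than $d$ in each variable, and $\mathrm{ht}(P)\le L$. Throughout, $t,d\ge2$ and $L\ge1$ are integers, $0<\epsilon\le1/4$, and

$$b=\ln(1/\epsilon),\qquad T_k=\min\{t,d^k\}.$$

Constants are absolute unless a subscript indicates otherwise.

**The black box:** An *$\epsilon$-box* for $P$ is a function $\rho$ on $n$-tuples of roots of unity, of any orders, such that $|\rho(x)-P(x)|\le\epsilon$ for all $x$. A *zero test* is a randomized, possibly adaptive, algorithm that decides whether $P=0$. It must be correct with probability at least $2/3$ for every $P\in\mathcal P(n,t,d,L)$ and every $\epsilon$-box for $P$. Let $Z=Z(n,t,d,L,\epsilon)$ be the least worst-case number of queries of a zero test. Clearly $Z\ge1$.

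**Lattice points:** We use van der Corput's form of Minkowski's theorem (see [Cas59, Chapter III]).

THEOREM 2.1. *Let $u$ be a positive integer. A compact convex subset of $\mathbb R^N$ that is symmetric about the origin and has volume at least $u2^N$ contains at least $2u$ non-zero integer points.*

**Mahler measure:** For a univariate polynomial, Jensen's formula shows that $\int\ln|P|\,d\mu$ is at least the logarithm of the modulus of the leading coefficient. By induction on the number of variables, every non-zero integer polynomial satisfies

$$\int_{\mathbb T^n}\ln|P|\,d\mu\ge0. \tag{3}$$

**Nazarov's inequality:** The following is the $L_2$ case of Turán's lemma for sets of large measure [Naz00].

THEOREM 2.2. *There is a constant $A>0$ such that for every univariate complex polynomial $p$ with at most $s$ terms, and every measurable $E\subset\mathbb T$ with $\mu(E)\ge1/2$,*

$$\|p\|\le e^{As\,\mu(\mathbb T\setminus E)}\left(\int_E|p|^2\,d\mu\right)^{1/2}.$$

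## 3. Hiding an integer polynomial.

We choose many disjoint regions of the torus. For each region we construct a non-zero integer polynomial whose modulus is at most $\epsilon$ outside it. A zero test then has to visit a constant fraction of the regions.

There are two steps. We first find a large space of real polynomials that are exponentially small outside the region. We then find an integer polynomial very close to this space. Rounding each coefficient would not suffice, since it adds an error much larger than $\epsilon$.

Fix integers $k,M\ge1$. For $1\le j\le M$ let

$$I_j=\{e^{i\theta}:\ (j-1)\pi/M<\theta<j\pi/M\}.$$

For $J=(j_1,\dots,j_k)\in\{1,\dots,M\}^k$, let $F_J\subset\mathbb T^k$ be the union of $I_{j_1}\times\dots\times I_{j_k}$ and its complex conjugate. These $M^k$ regions are pairwise disjoint.

### 3.1. A space of concentrated polynomials.

Let $D$ be a positive multiple of $4M$, and put

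$$N=(2D)^k,\qquad \kappa=(8M)^k,\qquad \eta=2e^{-\pi D/(8M)}.$$

We identify $\mathbb R^N$ with the real polynomials in $k$ variables of degree less than $2D$ in each.

LEMMA 3.1. *For every $J$ there is a subspace $W\subset\mathbb R^N$ of dimension at least $N/\kappa$ such that*

$$|p(x)|\le\eta N\|p\|\qquad\text{for all }p\in W\text{ and }x\in\mathbb T^k\setminus F_J.$$

*Proof.* Let $\gamma=\pi/(4M)$, and let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. We start from the Dolph–Chebyshev window

$$B(e^{i\theta})=e^{iD\theta/2}\,\frac{\mathrm{Ch}_D\big(\cos(\theta/2)/\cos(\gamma/2)\big)}{\mathrm{Ch}_D\big(1/\cos(\gamma/2)\big)}.$$

Since $\mathrm{Ch}_D$ has the parity of $D$, this defines a polynomial $B$ of degree $D$ with real coefficients. It satisfies $B(1)=1$ and $|B|\le1$ on $\mathbb T$. The denominator is at least

$$\tfrac12\big(\sec(\gamma/2)+\tan(\gamma/2)\big)^D\ge\tfrac12e^{D\gamma/2}.$$

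For $\gamma\le|\theta|\le\pi$ the numerator has modulus at most one, so $|B(e^{i\theta})|\le\eta$ there.

Let $G(z)=B(z)(1+z+\dots+z^{D-1})/D$. It has degree less than $2D$ and obeys the same upper bounds as $B$. Moreover $G(1)=1$, and $G$ vanishes at the other $D$-th roots of unity.

The closed middle half of each arc $I_j$ contains at least $D/(4M)$ of the $D$-th roots of unity. Let $Y$ consist of the points $y$ of the $D$-grid with $y_i$ in the middle half of $I_{j_i}$ for all $i$, together with their conjugates. Then $|Y|\ge(D/4M)^k=N/\kappa$. Let $W$ be the set of polynomials

$$p(x)=\sum_{y\in Y}c_y\prod_{i=1}^kG(x_i/y_i),\qquad c_y\in\mathbb C,\quad c_{\bar y}=\overline{c_y}.$$

Their coefficients are real, and $p(y)=c_y$ for $y\in Y$. Hence $W$ has real dimension $|Y|$.

If $x\notin F_J$ and $y\in Y$, then some $x_i$ is at angular distance at least $\gamma$ from $y_i$. Therefore $|p(x)|\le\eta\sum_{y\in Y}|p(y)|$. The set $Y$ lies in the $2D$-grid, which has $N$ points, and the mean of $|p|^2$ over that grid is $\|p\|^2$. By Cauchy–Schwarz, $\sum_{y\in Y}|p(y)|\le N\|p\|$. □

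### 3.2. Obtaining integer coefficients.

LEMMA 3.2. *Let $X=4N/\epsilon$, and assume that $D\ge4M\kappa\ln X$. For every $J$ there are at least $2^N$ non-zero integer polynomials $P\in\mathbb R^N$ such that $\mathrm{ht}(P)\le X^{2\kappa}$ and $|P|\le\epsilon$ on $\mathbb T^k\setminus F_J$.*

*Proof.* Take $W$ from Lemma 3.1 and let $w=\dim W$. Choose an orthonormal basis of $\mathbb R^N$ whose first $w$ vectors span $W$. Put

$$r=2/X=\epsilon/(2N),\qquad R=X^\kappa.$$

Let $K$ be the set of vectors whose first $w$ coordinates in this basis lie in $[-R,R]$ and whose other coordinates lie in $[-r,r]$. Since $w\kappa\ge N$ and $r\le1$,

$$\mathrm{vol}(K)=2^NR^wr^{N-w}\ge2^NX^Nr^N=2^N\cdot2^N.$$

By Theorem 2.1, $K$ contains at least $2^N$ non-zero integer polynomials.

Let $P$ be one of them. Then $\mathrm{ht}(P)\le\|P\|\le\sqrt N R\le X^{2\kappa}$. Write $P=p_1+p_2$ with $p_1\in W$ and $p_2\in W^\perp$. On the whole torus,

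$$|p_2|\le\sqrt N\,\|p_2\|\le Nr=\epsilon/2.$$

The assumption on $D$, together with $\kappa\ge8$, gives $\eta\le2X^{-\pi\kappa/2}\le2X^{-\kappa-2}$. Hence, outside $F_J$,

$$|p_1|\le\eta N\cdot\sqrt NR\le2N^{3/2}X^{-2}\le\epsilon/2.$$

Adding the two bounds proves the lemma. □

THEOREM 3.3. *For every $k$ there is a constant $C_k\ge1$ with the following property. Let $M\ge1$ and $\beta=\ln(M/\epsilon)$. For every $J$ there are at least $2^{M^{k+1}\beta}$ non-zero integer polynomials $P$ in $k$ variables such that*

1. *the degree of $P$ in each variable is at most $C_kM^{k+1}\beta-1$;*
2. *$\ln\mathrm{ht}(P)\le C_kM^k\beta$;*
3. *$|P|\le\epsilon$ on $\mathbb T^k\setminus F_J$.*

*Proof.* Note that $\beta>1$. Take $D=4M\lceil aM^k\beta\rceil$, where $a\ge2$. Then $2D\le16aM^{k+1}\beta$, so

$$\ln X=\ln(4/\epsilon)+k\ln(2D)=O_k(\beta\ln a).$$

If $a$ is large enough in terms of $k$, then $a\beta\ge8^k\ln X$. This gives the assumption of Lemma 3.2. The conclusions follow, since $N\ge2D\ge M^{k+1}\beta$ and $2\kappa\ln X=O_k(M^k\beta)$. □

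### 3.3. The lower bound.

The next lemma is the standard coupling argument for unordered search. A version for approximate oracles appears in [HX26, Lemma 10].

LEMMA 3.4. *Let $F_1,\dots,F_m\subset\mathbb T^n$ be disjoint, and let $P_1,\dots,P_m$ be non-zero polynomials with $|P_i|\le\epsilon$ outside $F_i$. Suppose that an algorithm, given any $\epsilon$-box for one of $Q,Q+P_1,\dots,Q+P_m$, decides with probability at least $2/3$ whether its input is $Q$. Then on the box $\rho=Q$ it makes at least $m/3$ queries in expectation.*

*Proof.* Let $\rho_i$ equal $Q+P_i$ on $F_i$ and $Q$ elsewhere. This is an $\epsilon$-box for $Q+P_i$. With the same random choices, the runs on $\rho$ and $\rho_i$ coincide unless the run on $\rho$ queries a point of $F_i$. The acceptance probabilities differ by at least $1/3$, so this event has probability at least $1/3$. Sum over $i$, using the disjointness of the sets. □

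THEOREM 3.5. *Let $1\le k\le n$ and $b'=\ln(t/\epsilon)$. Then*

$$Z=\Omega_k\left(1+\min\left\{\left(\frac{T_k}{(b')^k}\right)^{1/(k+1)},\ \frac{\ln L}{b'}\right\}\right).$$

*Proof.* Let $M\ge0$ be the largest integer such that

$$C_kM^{k+1}b'\le T_k^{1/k}\qquad\text{and}\qquad C_kM^kb'\le\ln L.$$

Since $M+1$ violates one of these conditions, the minimum in the theorem is $O_k((M+1)^k)$. If $M=0$, the claim follows from $Z\ge1$.

Otherwise $1\le M\le t$, so $\ln(M/\epsilon)\le b'$. The polynomials of Theorem 3.3 then have degree at most $T_k^{1/k}-1$ in each of $k$ variables, and height at most $L$. They therefore belong to $\mathcal P(n,t,d,L)$. Choose one for each $J$, and apply Lemma 3.4 with $Q=0$ and the sets $F_J\times\mathbb T^{n-k}$. This gives $Z\ge M^k/3$. □

**Remark (rounding):** The theorem does not need adversarial errors. Construct the polynomials with $\epsilon/3$ in place of $\epsilon$. The box that rounds real and imaginary parts to the nearest multiple of $\epsilon$ then returns zero outside $F_J$, and the same proof applies.

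**Remark (real coefficients):** Let $d\ge t$. In Lemma 3.1 take $k=1$, $g=\lceil\ln(2t/\epsilon)\rceil$, $M=\lfloor t/(8g)\rfloor$ and $D=4Mg$, assuming $M\ge1$. Then $N\le t$ and $\eta N\le\epsilon$. A unit vector of $W$ is thus a real $t$-sparse polynomial of power one whose modulus is at most $\epsilon$ outside $F_J$. By Lemma 3.4, distinguishing power zero from power at least one requires $\Omega(t/\ln(t/\epsilon))$ queries.

## 4. Testing at random points.

We now show that every non-zero sparse integer polynomial is visible on a large set, whatever its degree. If the coefficients are small, (3) forces such a set to exist. If some coefficient is large, Nazarov's inequality does. The square root arises from balancing the two cases.

### 4.1. Small coefficients.

LEMMA 4.1. *Let $P$ be a non-zero integer polynomial with at most $t$ terms, and let $\delta=\mu\{|P|>3\epsilon\}$. Then*

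$$\frac1\delta\le1+\frac{5\ln(t\cdot\mathrm{ht}(P))}{b}.$$

*Proof.* Let $\lambda=\ln(1/(3\epsilon))$. Since $\epsilon\le1/4$, we have $\lambda\ge b/5$. On the torus $|P|\le t\cdot\mathrm{ht}(P)$, so (3) gives

$$0\le-(1-\delta)\lambda+\delta\ln(t\cdot\mathrm{ht}(P)).$$

Rearranging proves the claim. □

### 4.2. Large coefficients.

LEMMA 4.2. *Let $p$ be a non-zero complex polynomial with at most $s$ terms, in any number of variables. For every $h>0$,*

$$\mu\{|p|\ge e^{-Ah}\|p\|\}\ge\min\{1/2,\ h/s\}.$$

*Proof.* Suppose first that $p$ is univariate and the claim fails. The set $E=\{|p|<e^{-Ah}\|p\|\}$ then has $\mu(E)>1/2$ and $s\mu(\mathbb T\setminus E)<h$. Theorem 2.2 gives $\|p\|<\|p\|$, a contradiction.

In general, let $g$ be an integer exceeding the degree of $p$ in each variable. For fixed $x\in\mathbb T^n$, the univariate polynomial

$$z\mapsto p(x_1z,\ x_2z^g,\ \dots,\ x_nz^{g^{n-1}})$$

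has the same number of terms and the same norm as $p$. If $x$ and $z$ are independent and uniform, its argument is uniform on $\mathbb T^n$. Average the univariate bound over $x$. □

THEOREM 4.3. *Every non-zero $P\in\mathcal P(n,t,d,L)$ satisfies*

$$\frac1{\mu\{|P|>3\epsilon\}}=O\left(1+\min\left\{\sqrt{\frac tb},\ \frac{\ln(tL)}b\right\}\right).$$

*Proof.* The bound involving $L$ is Lemma 4.1. For the other bound, put $h=\sqrt{tb}$.

If $\mathrm{ht}(P)\ge e^{Ah}$, then Lemma 4.2 shows that $|P|\ge1>3\epsilon$ on a set of measure at least $\min\{1/2,\sqrt{b/t}\}$.

If $\mathrm{ht}(P)<e^{Ah}$, then Lemma 4.1 bounds the reciprocal of the measure by $1+5(\ln t+Ah)/b$. This is $O(1+\sqrt{t/b})$, because $\ln t\le\sqrt t\le h$. □

### 4.3. The optimal test.

LEMMA 4.4. *Let $P\in\mathcal P(n,t,d,L)$ and $q\ge\pi ndtL/\epsilon$. The fraction of the $q$-grid on which $|P|>2\epsilon$ is at least $\mu\{|P|>3\epsilon\}$.*

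*Proof.* Round each coordinate of a uniform point of $\mathbb T^n$ to the nearest $q$-th root of unity. The result is uniform on the grid. Each angle moves by at most $\pi/q$, so the value of $P$ changes by at most $tL\cdot nd\pi/q\le\epsilon$. □

Let $q$ be the least power of two satisfying the assumption of the lemma. The procedure $TEST(m)$ queries $m$ independent uniform points of the $q$-grid. It reports that $P\ne0$ if and only if some answer has modulus greater than $\epsilon$. It never errs when $P=0$. If $\mu\{|P|>3\epsilon\}\ge\delta$ and $m=\lceil2/\delta\rceil$, it errs with probability at most $e^{-2}<1/3$.

Each coordinate of a query is specified by $O(\log(ndtL/\epsilon))$ bits. The $d$-grid used in [Man95] would be too coarse for this procedure: when $t$ divides $d$, the polynomial $\sum_{j<t}x^{jd/t}$ vanishes on all but a fraction $1/t$ of it.

THEOREM 4.5. *Let $d\ge t$ and let $n\ge1$ be arbitrary.*

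1. *If $\epsilon\le\min\{1/4,1/t\}$, then $Z=\Theta(\Phi)$, where $\Phi$ is given by (1).*
2. *If $\epsilon=1/4$ and $L\ge2^t$, then $Z=\Omega(\sqrt{t/\ln t})$ and $Z=O(\sqrt t)$.*

*The upper bounds are attained by a non-adaptive test with one-sided error.*

*Proof.* For the lower bounds, use Theorem 3.5 with $k=1$ and $T_1=t$. For the upper bounds, use $TEST$ and Theorem 4.3. In the first case $\ln t\le b$, so $b'\le2b$ and $\ln(tL)/b\le1+(\ln L)/b$. □

## 5. Consequences for interpolation.

In this section $d\ge t$ and $\epsilon\le\min\{1/4,1/t\}$. Let $M$ be the largest positive integer such that

$$2C_1M^2b\le t/2\qquad\text{and}\qquad2C_1Mb\le\ln(L/2),$$

and let $M=0$ if there is none. Then $M+1=\Omega(\Phi)$. If $M\ge1$, then $\ln(M/\epsilon)\le2b$, so the univariate polynomials of Theorem 3.3 have degree less than $d$, at most $t/2$ terms, and height at most $L/2$. We regard them as polynomials in $x_1$.

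### 5.1. Early termination.

The next bound applies to individual inputs, including those with a single term.

THEOREM 5.1. *Let $d\ge t$ and $\epsilon\le\min\{1/4,1/t\}$. Suppose that an algorithm interpolates every member of $\mathcal P(n,t,d,L)$ from every $\epsilon$-box with probability at least $2/3$. Let $Q$ be any member with at most $t/2$ terms and $\mathrm{ht}(Q)\le L/2$. On the box that returns the values of $Q$, the algorithm makes $\Omega(\Phi)$ queries in expectation.*

*Proof.* If $M\ge1$, take one polynomial $P_j$ from Theorem 3.3 for each of the $M$ regions. Every $Q+P_j$ lies in $\mathcal P(n,t,d,L)$, so Lemma 3.4 gives the bound $M/3$. If $M=0$, then $\Phi=O(1)$, and we apply Lemma 3.4 with $m=1$, $P_1=1$ and $F_1=\mathbb T^n$. □

### 5.2. Faulty values.

Fix $q\ge4\pi ndtL/\epsilon$. A function $\rho$ on the $q$-grid is an *$f$-faulty box* for $P$, where $0\le f\le1$, if $|\rho-P|\le\epsilon$ on all but at most a fraction $f$ of the grid.

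THEOREM 5.2. *There are constants $c,C>0$ such that the following holds for $d\ge t$, $\epsilon\le\min\{1/4,1/t\}$ and $q$ as above.*

1. *If $f\le c/\Phi$, an $f$-faulty box determines $P\in\mathcal P(n,t,d,L)$. Exhaustive search recovers $P$, with probability at least $2/3$, from $O(\Phi t\log(d^nL))$ random queries.*
2. *If $f\ge C/\Phi$, the zero function is an $f$-faulty box for $2^{\Omega(\Phi^2b)}$ different members of $\mathcal P(n,t,d,L)$.*

*Proof.* The difference of two distinct members of the class is a non-zero member of $\mathcal P(n,2t,d,2L)$. By Theorem 4.3 and Lemma 4.4, its modulus exceeds $2\epsilon$ on at least a fraction $\delta=c'/\Phi$ of the grid, for some constant $c'>0$.

Let $f\le\delta/4$. The true polynomial differs from the box by more than $\epsilon$ on at most a fraction $\delta/4$ of the grid. Every other member of the class does so on at least a fraction $3\delta/4$. By the Chernoff bound, the fraction observed on $m$ random points falls on the wrong side of $\delta/2$ with probability $e^{-\Omega(\delta m)}$. The class has at most $(d^n(2L+1))^t$ members, so a union bound proves the first part.

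In the second part, $f\le1$ implies $\Phi\ge C$. For large $C$ we therefore have $M=\Omega(\Phi)$ and $1/M\le f$. One of the $M$ disjoint regions contains at most a fraction $1/M$ of the grid. The zero function is an $f$-faulty box for each of the at least $2^{M^2b}$ polynomials that Theorem 3.3 provides for this region. □

## 6. Multi-variate polynomials of arbitrary degree.

When $d<t$, Lemma 4.2 can be far from sharp, because it ignores the degree. We apply it instead to one variable at a time.

Write $p=\sum_ax_n^ap_a(x_1,\dots,x_{n-1})$, and call the non-zero polynomials $p_a$ the *slices* of $p$. We would like to continue in a slice that has both a large coefficient and a small share of the terms. Such a slice need not exist. We show that one can be found after discarding slices whose total contribution is negligible.

Fix $h\ge\ln(2t)$, let $\ell=1+\lfloor\log_2t\rfloor$, and define

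$$B_1=Ah,\qquad B_{j+1}=\ell\big(B_j+(A+1)h\big).$$

Thus $B_n=O_n(\ell^{n-1}h)$.

LEMMA 6.1. *Let $p$ be a non-zero complex polynomial in $n$ variables, with $\tau\le t$ terms and degree less than $d$ in each variable. There are integers $1\le s_1,\dots,s_n\le d$ such that $\prod_is_i\le2^{n-1}\tau$ and*

$$\mu\{|p|\ge e^{-B_n}\mathrm{ht}(p)\}\ge\prod_{i=1}^n\min\{1/2,\ h/s_i\}.$$

*Proof.* For $n=1$, use Lemma 4.2 with $s_1=\tau$. Let $n>1$, and put $\Gamma=B_{n-1}+(A+1)h$.

A slice has *class* $j$ if its number of terms lies in $[2^j,2^{j+1})$. The possible classes are $0,\dots,\ell-1$. Let $H_j$ be the largest height of a slice of class at most $j$, or zero if there is none. In particular $H_{-1}=0$ and $H_{\ell-1}=\mathrm{ht}(p)$.

Choose the largest $j\in\{0,\dots,\ell-1\}$ such that $H_{j-1}\le e^{-\Gamma}H_j$. It exists, since $j=0$ qualifies. By maximality,

$$H_j\ge e^{-(\ell-1)\Gamma}\mathrm{ht}(p)>0.$$

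Hence $H_j>H_{j-1}$, and some slice $p_a$ of class exactly $j$ has height $H_j$. Let $\tau_a$ be its number of terms.

Write $p=p'+p''$, where $p'$ collects the slices of class at least $j$. Let $s_n$ be the number of those slices. Then $s_n\le d$, and $s_n2^j\le\tau$ gives $s_n\tau_a\le2\tau$. The remaining part satisfies

$$|p''|\le tH_{j-1}\le te^{-\Gamma}H_j\qquad\text{on }\mathbb T^n.$$

Apply the induction hypothesis to $p_a$. It provides $s_1,\dots,s_{n-1}$ with product at most $2^{n-2}\tau_a$, so $\prod_{i\le n}s_i\le2^{n-1}\tau$. It also provides a set of points $y\in\mathbb T^{n-1}$, of measure at least $\prod_{i<n}\min\{1/2,h/s_i\}$, on which $|p_a(y)|\ge e^{-B_{n-1}}H_j$.

Fix such a $y$. The polynomial $p'(y,x_n)$ in $x_n$ has at most $s_n$ terms, and one of its coefficients is $p_a(y)$. By Lemma 4.2, on a set of values of $x_n$ of measure at least $\min\{1/2,h/s_n\}$,

$$|p'(y,x_n)|\ge e^{-Ah-B_{n-1}}H_j=e^he^{-\Gamma}H_j\ge2te^{-\Gamma}H_j.$$

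At these points

$$|p|\ge te^{-\Gamma}H_j\ge e^{-\ell\Gamma}\mathrm{ht}(p)=e^{-B_n}\mathrm{ht}(p).$$

Integrating over $y$ completes the induction. □

THEOREM 6.2. *Let $\epsilon\le\min\{1/4,1/t\}$, and let $\Phi_n$ be given by (2). For all $n,t,d,L$,*

$$Z=\Omega_n(\Phi_n)\qquad\text{and}\qquad Z=O_n\big(\Phi_n(\log_2t)^{n-1}\big).$$

*For $t=d^n$ the logarithmic factor is not needed, and*

$$Z=\Theta_n\left(1+\min\left\{(d/b)^{n/(n+1)},\ (\ln L)/b\right\}\right).$$

*Proof.* The lower bounds follow from Theorem 3.5, since $b'\le2b$.

For the upper bounds, let $P\ne0$ belong to the class and let $\delta=\mu\{|P|>3\epsilon\}$. By Section 4.3 it suffices to bound $1/\delta$. Lemma 4.1 gives $1/\delta=O(1+(\ln L)/b)$. For the bound independent of $L$, put

$$m=\max_{0\le k\le n}(T_k/b^k)^{1/(k+1)},\qquad h=2mb,$$

where $T_0=1$. Then $m\ge1$ and $h\ge\ln(2t)$. For every $0\le k\le n$,

$$h^k/T_k\ge m^kb^k/T_k\ge1/m. \tag{4}$$

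If $\mathrm{ht}(P)<e^{B_n}$, Lemma 4.1 gives

$$1/\delta\le1+5(\ln t+B_n)/b=O_n(\ell^{n-1}m).$$

If $\mathrm{ht}(P)\ge e^{B_n}$, apply Lemma 6.1. Let $k$ be the number of indices with $s_i>2h$. The product of those $s_i$ is at most $\min\{2^{n-1}t,d^k\}\le2^nT_k$. By (4),

$$\delta\ge\mu\{|P|\ge1\}\ge2^{-n}\frac{h^k}{2^nT_k}\ge\frac{4^{-n}}m.$$

This proves the general upper bound.

Now let $t=d^n$. Discard no slices, and always continue in a slice containing a largest coefficient. Applying Lemma 4.2 with $s=d$ to each variable in turn gives

$$\mu\{|P|\ge e^{-nAh}\mathrm{ht}(P)\}\ge\big(\min\{1/2,h/d\}\big)^n\ge\min\{2^{-n},1/m\},$$

where the last step is (4) with $k=n$. The same two cases, with $nAh$ in place of $B_n$, yield $1/\delta=O_n(m)$. Here $m=\max\{1,(d/b)^{n/(n+1)}\}$. □

We do not know whether the factor $\sqrt{\ln t}$ in the second part of Theorem 4.5, or the logarithmic factor in Theorem 6.2, can be removed. The exact order of $Z$ when $d<t$ and $n$ is unbounded also remains open.
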